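# Worst-Case Limits of Conic Relaxations of the Unit Commitment Problem on DC Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The unit commitment (UC) problem selects statuses and outputs for generators that share a transmission network. Fattahi, Ashraphijuo, Lavaei and Atamtürk sought a single convex model of polynomial size for it, and obtained strong empirical results by multiplying constraints inside a semidefinite program. This paper determines what such a strengthening can achieve in the worst case over DC networks. We consider semidefinite models whose constraints do not depend on the objective. The *margin* of a model is the line overload and power imbalance, in multiples of the largest generator, that must be tolerated for a true schedule to match the value of the model under every linear objective. There are three results. (i) Take any horizon and any class of generators that contains a simple peaking unit and a simple baseload unit. No family of polynomial-size models has a better worst-case margin than the relaxation that convexifies each generator separately, up to absolute constants and a polynomial change in the instance size. (ii) For one time slot and identical generators with a fixed positive minimum output, there are instances of size $N$ on which a margin below a small constant times $\log N$ requires a model of size $2^{N^{\Omega(1)}}$. The basic linear relaxation already has margin $O(\log N)$. (iii) In the same setting, it is NP-hard to distinguish feasible instances from those that require an overload of order $\log N$. Results (i) and (ii) use no complexity assumption.**

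## Nomenclature

| Symbol | Meaning |
|---|---|
| $T$, $N$ | Number of time slots; size of an instance |
| $X_i$ | Set of feasible operating points of unit $i$ |
| $\mathbf p(\mathbf w)$ | Outputs of an operating point or schedule $\mathbf w$ |
| $\mathbf A$ | Map from injections to line flows and total injections |
| $\mathcal F_\Delta$ | Set of schedules with overload at most $\Delta$ |
| $\operatorname{err}(t)$ | Rounding error of a test at the parameter $t$ |

## I. Introduction

The unit commitment (UC) problem has constraints of two kinds. Those of the first kind describe individual generators and are nonconvex. Those of the second kind describe the network and are linear under the DC model. The classical *hull relaxation* replaces the feasible set of each generator by its convex hull and leaves the network constraints unchanged. It is equivalent to Lagrangian relaxation and underlies convex-hull pricing [5]. This paper asks whether a convex model of polynomial size can give a better guarantee by combining the two kinds of constraints.

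### A. Related Works

Fattahi *et al.* [1] propose a strengthened semidefinite program (SDP) that contains the pairwise products of the linear constraints, including the limits of distant lines. It is exact on most of their benchmark instances. They emphasize that their model describes the feasible region independently of the objective. Madani *et al.* [2] develop a more scalable SDP, and Guo *et al.* [3] use SDP relaxations for pricing. Guan *et al.* [4] give polynomial-size descriptions of single-generator hulls.

Guarantees for the hull relaxation go back to Aubin and Ekeland [6] and Bertsekas *et al.* [7]. Vujanic *et al.* [8] recover feasible schedules by reserving a margin in each coupling constraint.

On the negative side, Bendotti *et al.* [9] prove that UC is strongly NP-hard. Pokutta and Van Vyve [10] show that knapsack polytopes can require large linear formulations. Lee *et al.* [11] prove superpolynomial lower bounds on the size of general SDPs, and exponential bounds appear in [12]. In discrepancy theory, Charikar *et al.* [13] prove an additive hardness of order $\sqrt n$ for general $0/1$ matrices, and Newman *et al.* [14] show that three permutations can force a logarithmic rounding error.

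These results leave the above question open for three reasons:

- Hardness of exact feasibility can disappear under a small tolerance. With one bus and one time slot, the basic relaxation can be rounded at no extra cost if an imbalance of one generator is allowed.
- Shift-factor matrices are special. All their minors are at most one in absolute value, which rules out the gap of [13].
- An instance on which one relaxation is weak says nothing about other relaxations.

### B. Contributions

Theorem 1 converts any instance on which the hull relaxation needs a large margin into a polynomially larger instance on which *every* small, objective-independent SDP needs a proportional margin. It applies to every horizon and every class of generators that contains two simple auxiliary units. The worst-case margin of the class need not be known.

Theorem 2 gives explicit bounds for one time slot and identical units with positive minimum output. Below a margin of order $\log N$, such SDPs need size $2^{N^{\Omega(1)}}$ and the feasibility problem is NP-hard. This order is sharp.

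The main tool is a *switch*. It is a network of small generators that behaves like one large indivisible plant, even when lines may be overloaded by many generator capacities.

Theorem 1 is in the spirit of the optimality theorems for constraint satisfaction of Raghavendra [16], Chan *et al.* [17] and Lee *et al.* [11]. Several ingredients are borrowed:

- The lower bounds on positive semidefinite rank are from [11].
- Lemma 1 adapts an argument of Swamy *et al.* [19].
- Lemma 2 is a biased version of the rounding of Lovász *et al.* [18].
- Lemma 4 realizes electrically a known binary-tree obstruction; see Kunisky [20].
- Proposition 1 is derived from the theorem of Jiang and Reis [15] and is included only to show sharpness.

*Notations:* The vectors $\mathbf e_\tau$ and $\mathbf 1$ are the $\tau$-th coordinate vector and the all-ones vector of $\mathbb R^T$. The entry of $\mathbf u$ in time slot $\tau$ is $\mathbf u(\tau)$. A *formula* is a conjunction of clauses with three literals each, with repetitions allowed. Its size $|\Phi|$ is the number of its variables and clauses.

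## II. Problem Formulation

A *network* is a connected graph with positive line susceptances and a reference bus. Given injections $\mathbf s_b\in\mathbb R^T$ at the buses, the reference bus absorbs their sum and the flows obey the DC equations. Let $\mathbf A\mathbf s$ list all line flows and the total injection in every time slot. By Lemma 5 in the appendix,

$$\|\mathbf A\mathbf s\|_\infty\le\max_\tau\sum_b|\mathbf s_b(\tau)|.\tag{1}$$

Power is normalized so that no generator has capacity above one. A *unit* is a nonempty compact set $X$ of vectors $\mathbf w$ whose first $T$ entries are the outputs $\mathbf p(\mathbf w)\in[0,1]^T$. Any other entries may record statuses, start-ups or costs. When $\mathbf A$ is applied to outputs, each output is injected at the bus of its unit.

An *instance* consists of a network, line ratings, loads, and units $X_1,\dots,X_n$ placed at buses. Its size $N$ is the total number of time slots, buses, lines and units. A *schedule* is a point of $\prod_iX_i$. It has *overload at most $\Delta$* if, in every time slot:

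- total generation and total load differ by at most $\Delta$;
- the absolute flow on each line exceeds its rating by at most $\Delta$.

The set of these schedules is $\mathcal F_\Delta$. Thus $\mathcal F_0$ is the feasible set of the UC problem.

**Definition 1.** *A* convex model *of size $\sigma$ is a set $K\supseteq\mathcal F_0$ that is an affine image of the solution set of a linear matrix inequality of order $\sigma$. The* margin *of a convex set $K$ is the infimum of all $\Delta\ge0$ such that*

$$K\subseteq\operatorname{conv}\mathcal F_\Delta.\tag{2}$$

By separation, (2) means that for every linear objective, some schedule with overload at most $\Delta$ costs no more than the optimal value over $K$. The *hull relaxation* is the set of points of $\prod_i\operatorname{conv}X_i$ that satisfy the balance equations and line limits.

**Remark 1.** *Definition 1 covers linear, second-order cone and semidefinite models with arbitrary auxiliary variables, including the strengthened SDP of [1]. Their coefficients may depend in any way on the network, loads and units, but not on the objective.*

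**Definition 2.** *A* peaker *is a unit whose possible outputs include $\mathbf 0,\mathbf e_1,\dots,\mathbf e_T$. A* baseload unit *is a unit whose possible outputs include $\mathbf 0$ and $\mathbf 1$ and are all nondecreasing in time.*

**Remark 2.** *The model of [1] contains both units. Set the minimum output, capacity and ramp limits to one, and take a minimum up-time of $1$ or $T$, respectively. If $T=1$, any unit that can produce $0$ and $1$ plays both roles.*

## III. Worst-Case Optimality of the Hull Relaxation

This section states the main theorem and the steps that lead to it. All proofs are given in the appendix.

**Theorem 1.** *There are an absolute constant $C$ and an absolute function $\sigma(N)=N^{\omega(1)}$ with the following property. Let $\mathcal X$ be a class of units, over any horizon, that contains a peaker and a baseload unit. Suppose that the hull relaxation of an instance of size $N$ with units from $\mathcal X$ has margin greater than $\Delta\ge100$. Then there is an instance of size at most $N^C$, with units from $\mathcal X$, on which every convex model with margin less than $\Delta/25-4$ has size at least $\sigma(N)$.*

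**Corollary 1.** *Let $\mathcal X$ be as above and let $g$ be nondecreasing. Suppose that every instance over $\mathcal X$ of size $N$ has a convex model of size polynomial in $N$ and margin at most $g(N)$. Then the hull relaxation has margin at most $25g(N^C)+100$ on all instances over $\mathcal X$ of sufficiently large size $N$.*

### A. From a Margin to a Family of Tests

The first step removes the objective, the loads and the ratings.

**Lemma 1.** *Suppose that the hull relaxation has margin greater than $2\Gamma>0$. Then there are linear functions $\ell_i$, with sets of minimizers $Y_i\subseteq X_i$, and points $\bar{\mathbf p}_i\in\operatorname{conv}\mathbf p(Y_i)$ such that*

$$\min_{\mathbf w\in\prod_iY_i}\|\mathbf A(\mathbf p(\mathbf w)-\bar{\mathbf p})\|_\infty>\Gamma.\tag{3}$$

This gives one point that is hard to round. A switch needs a segment whose endpoints are true schedules and whose entire middle part is hard to round.

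**Definition 3.** *A* test *is a network with units, each of which has two designated operating points with outputs $\mathbf p_i^0$ and $\mathbf p_i^1$. Its size is counted as for an instance. Its* error *at $t\in[0,1]$ is*

$$\operatorname{err}(t)=\min_{\mathbf w}\big\|\mathbf A\big(\mathbf p(\mathbf w)-(1-t)\mathbf p^0-t\mathbf p^1\big)\big\|_\infty,$$

*where $\mathbf w$ ranges over all schedules of its units. Its* mirror *is obtained by exchanging the two designated points of every unit.*

**Lemma 2.** *Suppose that (3) holds. For every $t\in(0,1)$ there is a test on the same network, with at most $T$ copies of each $Y_i$, such that $\operatorname{err}(t)>t(1-t)\Gamma$.*

### B. Switches

A bus connected by weak lines divides its output in nearly fixed proportions. It can therefore transmit one number $t$ to many tests simultaneously. If every intermediate value of $t$ fails some test, the bus is forced to be nearly off or nearly at full output.

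**Lemma 3.** *Let $0<\eta\le1/8$ and $\Delta\ge0$. Suppose that a family of tests has total size $M$, and that for each $t\in[\eta,1-\eta]$ some member has $\operatorname{err}(t)>\Delta+3$. For every formula $\Phi$ there is an instance of size polynomial in $M$ and $|\Phi|$, made of copies of the units in the tests, a peaker and a baseload unit, with the following properties. Each variable $j$ has an associated linear function $t_j$ of the outputs, with nonnegative coefficients, such that:*

*(a) every satisfying assignment of $\Phi$ equals $\mathbf t(\mathbf w)$ for some $\mathbf w\in\mathcal F_0$;*

*(b) for every $\mathbf w\in\mathcal F_\Delta$, some satisfying assignment $\mathbf z$ has $\|\mathbf t(\mathbf w)-\mathbf z\|_\infty\le\eta$.*

*If the tests have rational data, the instance can be constructed from them in polynomial time.*

## IV. Case Study: Identical Units in One Time Slot

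Fix $\alpha\in(0,1]$. Let $T=1$ and let every unit have the output set $\{0\}\cup[\alpha,1]$. In this case the tests are explicit, and they remain effective when $t$ is very close to $0$ or $1$.

**Lemma 4.** *For every integer $d\ge1$ and every $\eta\in(0,1/8]$, there is an explicit family of tests with these units, of total size $O(2^d/\eta)$, such that for each $t\in[\eta,1-\eta]$ some member has $\operatorname{err}(t)\ge\alpha d/32-1/2$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $T=1$ and units with output set $\{0\}\cup[\alpha,1]$.*

*(i) There are instances of arbitrarily large size $N$ on which every convex model with margin less than $c\alpha\log N$ has size at least $2^{N^c}$. This remains true if the margin is required only for linear objectives with nonnegative coefficients.*

*(ii) For rational $\alpha$, it is NP-hard to distinguish instances with $\mathcal F_0\ne\emptyset$ from instances in which every schedule has overload greater than $c\alpha\log N$.*

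**Proposition 1.** *For $T=1$ and arbitrary units, the hull relaxation has margin $O(\log N)$.*

For the units of this section, the hull relaxation is the basic linear relaxation of the statuses. A constant-factor reduction of the permitted overload therefore raises the required model size from linear to $2^{N^{\Omega(1)}}$.

The strengthened SDP of [1] has polynomial size and is contained in the basic relaxation. Projecting away its status variables increases neither its size nor its margin. Its worst-case margin on this class is thus $\Theta(\log N)$ for fixed $\alpha$. No polynomial number of additional objective-independent valid inequalities changes this order.

## V. Conclusion and Future Works

For generator classes containing a peaker and a baseload unit, objective-independent SDPs of polynomial size cannot improve the worst-case margin of the hull relaxation, apart from constants and a polynomial change in size. For one time slot and identical units with positive minimum output, the threshold is logarithmic. The same threshold applies to all polynomial-time algorithms unless P = NP.

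These results do not contradict the experiments in [1]. They show that any better general guarantee must use further properties of real grids or real costs. The hard networks are not required to be planar, and their susceptances vary widely. Whether the same barriers hold on planar networks remains open.

## Appendix

### A. Two Facts About DC Flows

The first fact is a form of Kirchhoff's spanning-tree formula.

**Lemma 5.** *For $T=1$, every minor of $\mathbf A$ lies in $[-1,1]$.*

*Proof.* Join the reference bus to a new ground bus. The flow on the new line is the total injection. Let $\mathbf B$ be the line–bus incidence matrix without the ground column, and let $\mathbf D$ be the diagonal matrix of susceptances. Then $\mathbf A=\mathbf D\mathbf B(\mathbf B^\top\mathbf D\mathbf B)^{-1}$.

For a spanning tree $\mathcal T$, let $\mathbf A_{\mathcal T}$ have the rows of $(\mathbf B_{\mathcal T}^\top)^{-1}$ on $\mathcal T$ and zero rows elsewhere. This matrix is totally unimodular. For any matrix $\mathbf Z$ of the appropriate shape, the Cauchy–Binet formula gives

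$$\det(\mathbf I+\mathbf Z\mathbf A)=\frac{\det((\mathbf B^\top+\mathbf Z)\mathbf D\mathbf B)}{\det(\mathbf B^\top\mathbf D\mathbf B)}=\sum_{\mathcal T}\pi_{\mathcal T}\det(\mathbf I+\mathbf Z\mathbf A_{\mathcal T}),$$

where the probability $\pi_{\mathcal T}$ is proportional to the product of the susceptances in $\mathcal T$. Comparing coefficients in $\mathbf Z$ shows that each minor of $\mathbf A$ is an average of minors of the matrices $\mathbf A_{\mathcal T}$. □

**Lemma 6.** *Suppose that a non-reference bus with injection $y$ has lines of susceptances $b_1,\dots,b_r$, and that the angles at their other ends lie in $[-\Theta,\Theta]$. The outgoing flow on line $l$ differs from $yb_l/\sum_kb_k$ by at most $2\Theta b_l$.*

*Proof.* Let $\bar\theta$ be the susceptance-weighted mean of the neighboring angles $\theta_l$. The angle of the bus is $\bar\theta+y/\sum_kb_k$, so the difference equals $b_l(\bar\theta-\theta_l)$. □

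### B. Proof of Lemma 1

Choose a point $\mathbf x$ of the hull relaxation outside $\operatorname{conv}\mathcal F_{2\Gamma}$. There is a linear function $c$ with $c(\mathbf w)>c(\mathbf x)$ for all $\mathbf w\in\mathcal F_{2\Gamma}$. Let $\mathbf y$ minimize $c$ over $\prod_i\operatorname{conv}X_i$ subject to $\|\mathbf A\mathbf p(\mathbf y-\mathbf x)\|_\infty\le\Gamma$.

The point $\mathbf x$ satisfies this constraint strictly. Hence there is a multiplier $\boldsymbol\mu$ such that $\mathbf y$ minimizes $\ell=c+\boldsymbol\mu^\top\mathbf A\mathbf p$ over $\prod_i\operatorname{conv}X_i$ and

$$\boldsymbol\mu^\top\mathbf A\mathbf p(\mathbf y-\mathbf x)=\Gamma\|\boldsymbol\mu\|_1.$$

Write $\ell(\mathbf w)=\sum_i\ell_i(\mathbf w_i)$ and let $Y_i$ be the set of minimizers of $\ell_i$ in $X_i$. Then $\mathbf y_i\in\operatorname{conv}Y_i$. Put $\bar{\mathbf p}=\mathbf p(\mathbf y)$.

Suppose that some $\mathbf w\in\prod_iY_i$ satisfies $\|\mathbf A\mathbf p(\mathbf w-\mathbf y)\|_\infty\le\Gamma$. Then $\mathbf w\in\mathcal F_{2\Gamma}$ and $\boldsymbol\mu^\top\mathbf A\mathbf p(\mathbf w-\mathbf x)\ge0$. Since $\ell(\mathbf w)\le\ell(\mathbf x)$, it follows that $c(\mathbf w)\le c(\mathbf x)$, a contradiction. The minimum in (3) is attained by compactness. □

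### C. Proof of Lemma 2

Suppose that every such test has $\operatorname{err}(t)\le\delta$, where $\delta=t(1-t)\Gamma$. By Carathéodory's theorem, there are step functions $f_i:[0,1)\to Y_i$, each with at most $T$ jumps, such that $\int_0^1\mathbf p(f_i)=\bar{\mathbf p}_i$.

Split $[0,1)$ recursively in the proportions $1-t$ and $t$. An interval at depth $k$ has a type $(a,b)$ with $a+b=k$, and its length is $t^a(1-t)^b$. Call an interval *active for $i$* if its interior contains an original jump of $f_i$. At each depth, at most $T$ intervals are active for $i$. Only active intervals will be modified.

Fix a large depth $k_0$. On each active interval of this depth, replace $f_i$ by one of its values. The mean outputs change by $o(1)$ as $k_0\to\infty$.

Next, process the depths $k=k_0-1,\dots,0$. When depth $k$ is reached, $f_i$ is constant on every interval of depth $k+1$ and on every inactive interval of depth $k$. For each type $(a,b)$ of depth $k$, form a test with one copy of $Y_i$, at the bus of unit $i$, for each interval of this type that is active for $i$. Its designated points are the values of $f_i$ on the two children, with $\mathbf p^1$ taken from the child of proportion $t$.

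Choose a schedule attaining $\operatorname{err}(t)$, and use its entries as the new constant values on these intervals. The image under $\mathbf A$ of the mean outputs changes by at most $t^a(1-t)^b\delta$ in the maximum norm.

At the end, every $f_i$ is a constant $\mathbf w_i\in Y_i$, and

$$\|\mathbf A(\mathbf p(\mathbf w)-\bar{\mathbf p})\|_\infty\le\delta\sum_{a,b\ge0}t^a(1-t)^b+o(1)=\Gamma+o(1).$$

For large $k_0$, this contradicts (3). □

### D. Proof of Lemma 3

Add the mirror of each test to the family, doubling $M$. Replace each clause with literals $l_1,l_2,l_3$ by the equation

$$l_1+l_2+l_3+s+s'=3,\tag{4}$$

where $s$ and $s'$ are new binary variables. The equation is solvable exactly when the clause holds. From now on, $|\Phi|$ also counts the new variables. By (1), every test has error at most $M$, so $\Delta+3<M$. Put

$$G=20M^4,\qquad W=10G|\Phi|,\qquad \varepsilon=\frac1{20M^3}.$$

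*Components.* Let $o$ be the reference bus of the new instance.

A *block* is a network whose own reference bus is joined to $o$ by a line of susceptance one. This line and all other lines of the block have rating one.

A *hub* is a bus with $W$ units. We denote a hub by the average output vector of its units, which lies in $[0,1]^T$. A hub *feeds* a block bus with gain $\gamma>0$ if they are joined by a line of susceptance $\zeta\gamma$, where $\zeta>0$ is chosen below. Gain zero means that there is no line. Each hub also has a line to $o$ that brings its total susceptance to $\zeta W$. Lines at hubs have rating $2W$.

A *check* for an equation $\sum_h\mathbf h=\mathbf d$ between hubs is a block with a single bus. This bus has load $G\mathbf d$ and is fed with gain $G$ for each term $\mathbf h$ of the sum.

*Construction.* For each variable, create hubs $\mathbf u_\tau^+,\mathbf u_\tau^-$ of peakers for $\tau=1,\dots,T$, and hubs $\mathbf v^+,\mathbf v^-$ of baseload units. Add checks for

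$$\mathbf u_\tau^++\mathbf u_\tau^-=\mathbf e_\tau,\qquad \mathbf v^++\mathbf v^-=\mathbf 1,\qquad \sum_\tau\mathbf u_\tau^++\mathbf v^-=\mathbf 1.\tag{5}$$

The function associated with this variable is $t=\mathbf v^+(1)$.

Give the variable its own copy of every test as a block. For each unit $i$ of this copy, add the load $\mathbf p_i^0+\mathbf p_i^1$ at its bus. Feed this bus from $\mathbf u_\tau^+$ with gain $\mathbf p_i^0(\tau)$ and from $\mathbf u_\tau^-$ with gain $\mathbf p_i^1(\tau)$, for every $\tau$.

Finally, add a check for each equation (4), with right-hand side $3\cdot\mathbf 1$. Use $\mathbf v^+$ for positive literals and $\mathbf v^-$ for negative ones. The total gain of any hub is less than $W$, so its line to $o$ has positive susceptance.

For a binary assignment, define its *intended schedule* as follows. If a variable has value $z$, set

$$\mathbf u_\tau^+=z\mathbf e_\tau,\quad\mathbf u_\tau^-=(1-z)\mathbf e_\tau,\quad\mathbf v^+=z\mathbf 1,\quad\mathbf v^-=(1-z)\mathbf 1,$$

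and let each of its test units produce $\mathbf p_i^z$. Because the tests come in mirror pairs, total generation is the same in all intended schedules. Choose the load at $o$ so that total load equals this generation. This load is nonnegative, since generation is at least $2W$ and the other loads total at most $4G|\Phi|$ in each time slot.

Let $\Lambda$ be the number of units plus the largest total load in a time slot. Let $R$ be the sum of the reciprocal susceptances of all block lines. Set $\zeta=1/(2\Lambda^2R)$. The instance has size $O(M^5|\Phi|^2)$, and its construction takes polynomial time for rational data.

*Proof of (a).* Extend the given assignment to a solution of (4) and take its intended schedule. Give $o$ and all block buses the angle zero, and give each hub $\mathbf h$ the angle $\mathbf h/\zeta$. A bus fed with gain $\gamma$ then receives exactly $\gamma\mathbf h$.

Every check is balanced by (4) and (5). Every test bus is balanced because

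$$\mathbf p_i^z+z\mathbf p_i^0+(1-z)\mathbf p_i^1=\mathbf p_i^0+\mathbf p_i^1.$$

The hubs are balanced by the choice of their angles, and $o$ by the choice of its load. Block lines carry no flow, and hub lines carry at most $W$. The schedule is feasible.

*Proof of (b).* Take any schedule in $\mathcal F_\Delta$. By (1), no flow exceeds $\Lambda$ in absolute value, so all block angles lie in $[-\Lambda R,\Lambda R]$. The susceptances of all hub lines sum to at most $\zeta\Lambda$. By Lemma 6, the amounts fed to the blocks differ from their nominal values $\gamma\mathbf h$ by at most $2\zeta\Lambda^2R=1$ in total, in each time slot.

The flows in a block are determined by its net injections, including the amounts fed to it. By (1), the block flows computed from the nominal values are therefore at most $\Delta+2$ in absolute value. In particular, every checked equation holds entrywise within $(\Delta+2)/G\le\varepsilon$.

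Fix a variable. Both $\mathbf v^+$ and $\mathbf v^-$ are nondecreasing, so the second equation in (5) gives

$$1-t-\varepsilon\le\mathbf v^-(1)\le\mathbf v^-(\tau)\le1+\varepsilon-\mathbf v^+(\tau)\le1-t+\varepsilon.$$

Outputs are nonnegative, so the first equation gives $\mathbf u_\tau^\pm(\tau')\le\varepsilon$ for $\tau'\ne\tau$. The third equation now gives $|\mathbf u_\tau^+(\tau)-t|\le(T+1)\varepsilon$. Using the first equation again, we obtain

$$\|\mathbf u_\tau^+-t\mathbf e_\tau\|_\infty\le3T\varepsilon,\qquad\|\mathbf u_\tau^--(1-t)\mathbf e_\tau\|_\infty\le3T\varepsilon.$$

The nominal net injection associated with a test unit $i$ is thus within $6T^2\varepsilon$, entrywise, of

$$\mathbf p(\mathbf w_i)-(1-t)\mathbf p_i^0-t\mathbf p_i^1.$$

Since $T\le M$, inequality (1) shows that every test has

$$\operatorname{err}(t)\le\Delta+2+6MT^2\varepsilon\le\Delta+3.$$

Hence $t\notin[\eta,1-\eta]$.

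Round every $t_j$ to the nearest integer. By its check in time slot one, each equation (4) holds for the rounded values within $5\eta+6\varepsilon<1$. Both sides are integers, so it holds exactly. □

### E. Proofs of Theorem 1 and Corollary 1

The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(\mathbf U_a\mathbf V_z)$ with positive semidefinite $r\times r$ matrices. We use two known facts.

**Fact 1** (factorization theorem [21]). *Suppose that a convex model of size $\sigma$ contains points $\mathbf w_z$, and that affine functions $g_a$ are nonnegative on it. Then $[g_a(\mathbf w_z)]$ has psd rank at most $\sigma+1$.*

**Fact 2** (Max-3-SAT lower bound [11]). *Fix $7/8<s<s'<1$. Let $\operatorname{val}_\varphi(\mathbf z)$ be the fraction of clauses of $\varphi$ satisfied by $\mathbf z\in\{0,1\}^m$. The matrix $[s'-\operatorname{val}_\varphi(\mathbf z)]$, with rows indexed by the formulas on $m$ variables that have $\max\operatorname{val}_\varphi\le s$, has psd rank $m^{\omega(1)}$.*

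Apply Lemma 1 with $\Gamma=\Delta/2$, and put $\eta=1/10$. Apply Lemma 2 at the points of a grid in $[\eta,1-\eta]$ with $O(N^2)$ points and spacing at most $N^{-2}$. Each resulting test has at most $N^2$ units, so its error is $N^2$-Lipschitz by (1). The family has total size $O(N^4)$, and for every $t\in[\eta,1-\eta]$ some member has

$$\operatorname{err}(t)>0.045\Delta-1\ge\Delta'+3,\qquad\text{where }\Delta'=\Delta/25-4.$$

Let $\Phi$ have variables $z_1,\dots,z_N$ and a variable $y_E$ for every clause $E$ on them. Using auxiliary variables, let $\Phi$ assert that each $y_E$ is the truth value of $E$. This requires size $O(N^3)$.

Apply Lemma 3 with $\Delta'$, and call the resulting instance $\mathcal I_Y$. Replace each copy of $Y_i$ by $X_i$ to obtain an instance $\mathcal I_X$ over $\mathcal X$, of size at most $N^C$.

Let $\rho$ be the sum of $\ell_i-\min_{X_i}\ell_i$ over all test units. This affine function is nonnegative on the schedules of $\mathcal I_X$ and vanishes exactly on the schedules of $\mathcal I_Y$. Let $K$ be a model for $\mathcal I_X$ of size $\sigma$ and margin less than $\Delta'$. Then $K'=K\cap\{\rho=0\}$ is a model for $\mathcal I_Y$ of size at most $\sigma+2$, and it lies in the convex hull of $\mathcal F_{\Delta'}(\mathcal I_Y)$.

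For each formula $\varphi$ on $z_1,\dots,z_N$ with $\max\operatorname{val}_\varphi\le0.89$, let $g_\varphi$ be $0.99$ minus the average of $t_{y_E}$ over the clauses $E$ of $\varphi$. By Lemma 3(b), $g_\varphi$ is nonnegative on $K'$. By Lemma 3(a), for every $\mathbf z$ there is a point of $K'$ at which each $g_\varphi$ equals $0.99-\operatorname{val}_\varphi(\mathbf z)$. Facts 1 and 2 give $\sigma\ge N^{\omega(1)}$, with a bound that depends only on $N$. This proves Theorem 1.

If the hull margin of an instance exceeds $25g(N^C)+100$, choose $\Delta$ strictly between these two numbers. Theorem 1 gives an instance of size at most $N^C$ on which margin $g(N^C)$ requires size $N^{\omega(1)}$. For large $N$, this contradicts the hypothesis of Corollary 1. □

### F. Proof of Lemma 4

Let $L=2^d$, and let $q\le1/\eta$ be a power of two. Take two paths $P_0,\dots,P_L$ and $Q_0,\dots,Q_L$ with unit susceptances and the common reference bus $P_0=Q_0$.

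For each dyadic interval $I=(a,c]\subseteq(0,L]$ of length at least two, with midpoint $b$, add a bus with $q$ units. Join it to $P_b$, $Q_a$ and $Q_c$ by lines of susceptances $2\xi$, $\xi$ and $\xi$, where $\xi=1/(8qL^3)$. Every unit has the designated outputs $p^0=0$ and $p^1=\alpha$.

Suppose that $qt\in[1/4,1/2]$, and take any schedule. The net injection $y_I$ at the bus of $I$ is its generation minus $qt\alpha$. Generation is either zero or at least $\alpha$, so

$$\alpha/4\le|y_I|\le q.$$

By (1), all flows are at most $qL$ in absolute value, and all path angles are at most $qL^2$. By Lemma 6, each $y_I$ divides among its three lines in the proportions $1/2,1/4,1/4$, with a total error over all intervals of at most $8\xi qL^3=1$.

Let $f_j^P$ and $f_j^Q$ be the flows toward the reference bus on the $j$-th lines of the two paths. Each is the sum of the amounts entering its path at positions $j,\dots,L$. Therefore

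$$\Big|f_j^P-f_j^Q-\frac14\sum_Iy_I\chi_I(j)\Big|\le1,$$

where $\chi_I$ equals $1$ on $(a,b]$, equals $-1$ on $(b,c]$, and vanishes elsewhere.

Starting from $(0,L]$, repeatedly choose the half on which $y_I\chi_I$ is positive. After $d$ steps, this gives a position $j$ with $\sum_Iy_I\chi_I(j)\ge\alpha d/4$. One of the two flows at this position has absolute value at least $\alpha d/32-1/2$.

Every $t\in[\eta,1/2]$ satisfies $qt\in[1/4,1/2]$ for some admissible $q$. The mirrors cover $[1/2,1-\eta]$. The total size is $\sum_qO(qL)=O(L/\eta)$. □

### G. Proof of Theorem 2

**Fact 3.** *Let $k$ be a sufficiently large odd integer and let $m=k^8$. The matrix*

$$\Big[\Big(\sum_{i\in J}z_i-\frac k2\Big)^2-\frac18\Big],\qquad J\subseteq\{1,\dots,m\},\ |J|=k,\quad\mathbf z\in\{0,1\}^m,$$

*has psd rank greater than $2^k$.*

This follows from two results of [11]. Their Theorem 3.8 concerns a function $f:\{0,1\}^k\to[0,1]$ and a pseudo-density $D$ of degree $r$ with $\mathbb E[Df]<-\epsilon$. For $m\ge2k$ and an absolute constant $c_0>0$, it bounds the psd rank of $[f(\mathbf z_J)]$ from below by

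$$\Big(\frac{c_0\epsilon m}{rk^2\|D\|_\infty\log m}\Big)^{r/4}\Big(\frac{\epsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.$$

Their Theorem 5.3, based on Grigoriev's knapsack lower bound, supplies $D$ with $r=k$, $\|D\|_\infty\le k^{3/2}$ and $\mathbb E[D\cdot(\sum_iz_i-k/2)^2]=0$. Take $f=((\sum_iz_i-k/2)^2-1/8)/k^2$ and $\epsilon=1/(9k^2)$. The first base tends to infinity, and the other factors are $k^{-O(1)}$. This gives Fact 3.

*Part (i).* Put $d=\lceil\log_2m\rceil$, $\eta=1/(16k^2)$ and $\Delta=\alpha d/32-4$, which is positive for large $k$. Let $\Phi$ assert that $z_{ij}=z_iz_j$ for $i<j\le m$ and that $\bar z_i=1-z_i$ for $i\le m$. Lemmas 3 and 4 give an instance of size $m\le N\le m^{O(1)}$. Write $t_{ij}$ and $\bar t_i$ for the functions associated with $z_{ij}$ and $\bar z_i$.

For $|J|=k$, consider the objective

$$c_J=2\sum_{i<j,\ i,j\in J}t_{ij}+(k-1)\sum_{i\in J}\bar t_i.$$

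The displayed coefficients are nonnegative and sum to at most $2k^2$. At a satisfying assignment,

$$c_J=\Big(\sum_{i\in J}z_i-\frac k2\Big)^2+\kappa\ \ge\ \kappa+\frac14,\qquad\text{where }\kappa=\frac{3k^2}4-k.$$

By Lemma 3(b), $c_J\ge\kappa+1/4-2k^2\eta=\kappa+1/8$ on $\mathcal F_\Delta$. The same inequality therefore holds on any model that achieves margin $\Delta$ for these objectives.

By Lemma 3(a), the values of the functions $c_J-\kappa-1/8$ at suitable feasible schedules form the matrix of Fact 3. By Fact 1, the model has size at least $2^k$. Since $N=k^{O(1)}$, there is an absolute $c>0$ with $k\ge N^c$ and $\Delta\ge c\alpha\log N$ for all large $k$.

*Part (ii).* Given a formula $\Phi$, padded to be sufficiently large, take $d=\lceil\log_2|\Phi|\rceil$, $\eta=1/8$ and $\Delta=\alpha d/32-4$. Lemmas 3 and 4 produce, in polynomial time, an instance of size $N=|\Phi|^{O(1)}$. If $\Phi$ is satisfiable, then $\mathcal F_0\ne\emptyset$. Otherwise $\mathcal F_\Delta=\emptyset$, and $\Delta\ge c\alpha\log N$ after decreasing $c$ if necessary. □

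### H. Proof of Proposition 1

Jiang and Reis [15, Theorem 1.1] prove that if all minors of a real $a\times b$ matrix lie in $[-1,1]$, with $a,b\ge2$, then some signed sum of its columns has maximum norm $O(\sqrt{\log a\log b})$.

Consider a test with at most $2N$ units on the given network. Take the column of $\mathbf A$ at the bus of each unit and multiply it by $p_i^1-p_i^0$. By Lemma 5, the cited theorem applies to these columns. Its signs select one designated point for each unit, with error $O(\log N)$ at $t=1/2$. The opposite signs give the same error. For any linear objective, one of the two selections costs no more than the midpoint.

Now fix a point $\mathbf x$ of the hull relaxation and a linear objective $c$. By Carathéodory's theorem, the output and cost of each $\mathbf x_i$ are the mean output and mean cost of a step function with values in $X_i$ and at most two jumps. Run the procedure of Appendix C with $t=1/2$, always taking the cheaper of the two selections.

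The resulting schedule has overload $O(\log N)+o(1)$ and cost at most $c(\mathbf x)+o(1)$ as $k_0\to\infty$. Compactness removes the $o(1)$ terms. Since $\mathbf x$ and $c$ were arbitrary, (2) holds with $\Delta=O(\log N)$. □
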